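# The Time–Sample Tradeoff of Learning Two-Layer Neural Networks beyond NTK

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a two-layer network with $d$ orthonormal neurons from $N$ noiseless Gaussian samples in dimension $d$. Li, Ma and Zhang showed that kernel methods cannot reach population loss $o(1/d)$ on such targets, while gradient descent can, given an unspecified polynomial number of samples. We find the sample cost of crossing this barrier as a function of the computational budget. For the absolute value and ReLU activations and every $D\le d^{1-\delta}$, no polynomial of degree $D$ in the data improves on the best quadratic predictor, to leading order, when $N\le c\,d^3/D$. Conversely, an algorithm running in time $\exp(\tilde O(D))$ reaches loss $o(1/d)$ once $N\gg d^3\log d/D$. We prove such a pair of bounds for every nonlinear Lipschitz activation that is even up to a linear term. The tradeoff curve is given by the Newton polygon of a two-variable cumulant generating function, and it can have corners at which the best statistic changes.

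## 1 Introduction

A central aim of neural network theory is to explain what feature learning achieves that a fixed kernel, such as the Neural Tangent Kernel (NTK), does not. Li, Ma and Zhang (2020) gave a concrete instance. For a target with $d$ orthonormal absolute value neurons, kernel methods with polynomially many samples have worst-case loss $\Omega(1/d)$. Truncated gradient descent on an over-parametrized network has loss $O(1/d^{1+Q})$ for a small constant $Q>0$.

This leaves open what it costs to get below $1/d$. The target has about $d^2$ parameters, and calculations from statistical physics predict that the neurons of such wide networks become identifiable from order $d^2$ samples. In experiments at that sample size, however, training can take time exponential in $d$ (Barbier et al., 2025). The answer should therefore be a tradeoff between samples and computation.

In this work we compute that tradeoff. We prove a lower bound against polynomials of almost linear degree, and we give an algorithm that matches it up to one logarithm in the number of samples.

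### 1.1 Setup and Main Result

The input is $x\sim\mathcal N(0,I_d)$ and the target is
$$
f^\star(x)=\frac1d\sum_{i=1}^d a_i\,\sigma(w_i^\top x). \tag{1.1}
$$
Here $w_1,\dots,w_d$ are the rows of an unknown orthogonal matrix $W$. The unknown weights satisfy $a_i\in[1/\kappa,\kappa]$ and $\sum_i a_i=d$. The activation is known and has the form
$$
\sigma(z)=\sigma_0(z)+b_1z,\qquad \sigma_0\text{ even, Lipschitz and nonconstant}.
$$
The case $\sigma(z)=|z|$ is the model of Li, Ma and Zhang. The class also contains ReLU, softplus and GELU.

The dataset consists of $N$ independent pairs $(x_\alpha,y_\alpha)$ with $y_\alpha=f^\star(x_\alpha)$. The population loss of a predictor is $L(\hat f)=\mathbb E_x(\hat f(x)-f^\star(x))^2$. A learner has *degree at most $D$* if $\hat f(x)$ is a polynomial of total degree at most $D$ in the dataset and $x$.

Let $\xi\sim\mathcal N(0,1)$. Let $g$ be $\sigma$ minus its Gaussian $L^2$ projection onto quadratic polynomials, and write $\|g\|^2=\mathbb E\,g(\xi)^2>0$. When all $a_i=1$, the best quadratic approximation of $f^\star$ has loss exactly $\|g\|^2/d$.

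**The tradeoff curve.** Define the joint cumulants $c_{p,q}$ by
$$
\log\mathbb E\,e^{s\xi+t\sigma_0(\xi)}=\sum_{p,q}c_{p,q}\frac{t^ps^q}{p!\,q!},
$$
and let $\mathcal C=\{(p,q):q\ge4,\ c_{p,q}\ne0\}$. For $1\le D\le d$, set
$$
N^\star(D)=\min_{(p,q)\in\mathcal C}\ d^{\,p+1}\Big(\frac dD\Big)^{q/2-1}. \tag{1.2}
$$
For the four activations named above, $N^\star(D)=d^3/D$.

**Theorem 1.1 (Main result).** *Fix $\sigma$ and $\delta\in(0,1)$. There are constants $c,C>0$ such that the following holds for all large $d$. Let $a_i=1$ for all $i$, and let $W$ be Haar distributed. If $1\le D\le d^{1-\delta}$ and $N\le c\,N^\star(D)$, then every learner of degree at most $D$ satisfies*
$$
\mathbb E\,L(\hat f)\ \ge\ \frac{\|g\|^2}{d}-\frac{C}{d^2}.
$$

The proof views the dataset as a sum of $d$ independent contributions, one from each neuron. It has two main parts.

- We bound what a polynomial can learn from a noiseless sum of independent vectors by the Taylor coefficients of a single function $R$. These coefficients are indexed by multigraphs on the samples, and the set $\mathcal C$ determines which vertices can occur.
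- We show that $R$ is analytic on a ball whose radius does not depend on $N$. This step uses the sign symmetry of the target, which is also the basis of the analysis of Li, Ma and Zhang. It gives the sharp dependence on $D$.

**Algorithm.** The following procedure attains the curve. Its stages are specified in Appendix B.

> **Algorithm 1 (Lifted cumulant method).** Input: the dataset, a budget $D$ and an accuracy $\varepsilon$.
>
> *Initialization.* Choose a minimizer $(p,q)$ in (1.2), and set $k=\max\{D,\lceil C\log d\rceil\}$.
>
> *Stage 1.* Form unbiased estimates of $T=\sum_i a_i^p\,w_i^{\otimes q}$. Lift them to matrices acting on symmetric $k$-tensors, and average these with spectral truncation.
>
> *Stage 2.* Extract the neurons one at a time by semidefinite programming and Gaussian reweighting.
>
> *Stage 3.* Fit the linear and quadratic parts of $f^\star$ by averaging, and add the nonquadratic parts of the extracted neurons.

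**Theorem 1.2 (Upper bound).** *Fix $\sigma$ and $\kappa$. There is a constant $C$ such that the following holds for all large $d$, all $1\le D\le d$ and all $\varepsilon\in(0,1)$. If $N\ge C\,N^\star(D)\log d/\varepsilon$, then for every target (1.1), Algorithm 1 runs in time $N^Cd^{\,C(D+\log d)}$ and with probability at least $0.99$ returns $\hat f$ with*
$$
L(\hat f)\le \varepsilon/d .
$$

Polynomials of degree $D$ are the standard proxy for running time $\exp(\tilde\Theta(D))$ (Kunisky, Wein and Bandeira, 2019). Both theorems are unconditional, and they match under this correspondence. In the model of Li, Ma and Zhang, they say that going beyond NTK costs
$$
(\text{number of samples})\times\log(\text{running time})\approx d^3,
$$
throughout the range from $d^2$ to $d^3$ samples.

### 1.2 Related Work

**Two-layer networks with many neurons.** After Li, Ma and Zhang (2020), gradient methods for orthogonal or nearly orthogonal targets were analyzed by Oko et al. (2024), Ren and Lee (2024) and M. Zhou et al. (2026), among others. Oko et al. also prove statistical query lower bounds. Tensor methods for two-layer networks were developed by Janzamin, Sedghi and Anandkumar (2015). Positive combinations of ReLUs are now known to be learnable in polynomial time (Diakonikolas et al., 2026; Zheng, 2026). These works do not give a tradeoff between time and samples.

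For width proportional to $d$ and independent weights, Barbier et al. (2025) ask whether efficient learners can improve on an estimator that does not identify individual neurons, when $N=\Theta(d^2)$. S. Zhou, Barbier and Goldt (2026) study how long SGD takes to identify them. For orthonormal neurons with equal weights, Theorem 1.1 shows that even degree $d^{1-\delta}$ is insufficient when $N=\Theta(d^2)$.

**Exponents for index models.** With a bounded number of relevant directions, the low-degree sample complexity is governed by the generative exponent (Damian et al., 2024; Damian, Lee and Bruna, 2025). Defilippis et al. (2026) introduce a noise sensitivity exponent, which governs gaps for separable targets in which the unlearned directions act as noise. The factor $d^p$ in (1.2) reflects the same effect.

**Low-degree estimation.** The framework is due to Schramm and Wein (2022). Our use of a dual certificate follows Wein (2023) and Sohn and Wein (2025). For single-spike tensor PCA, lower bounds with the sharp dependence on the degree are known for detection (Kunisky, Wein and Bandeira, 2019) and for estimation (Kunisky, Moore and Wein, 2024; see also Fu and Sohn, 2026). Our problem has $d$ dependent spikes and no additive noise.

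The function $R$ is related to the effective action of Cornwall, Jackiw and Tomboulis (1974). Our analyticity proof combines the induction of Dobrushin (1996) with a walk expansion in the spirit of Brydges, Fröhlich and Spencer (1982).

**Subexponential tensor algorithms.** The lift in Stage 1 is that of Wein, El Alaoui and Moore (2019) and Hastings (2020). The lifted samples are heavy-tailed, so we average them with the estimator of Minsker (2018). The reweighting in Stage 2 is adapted from Barak, Kelner and Steurer (2015).

**Organization.** Section 2 rewrites the dataset as a sum over neurons. Sections 3 and 4 outline the two proofs, and Section 5 gives examples. Appendices A and B contain the full proofs.

## 2 Preliminaries

Let $He_q$ be the monic Hermite polynomials and let $h(z)=(z^2-1)/\sqrt2$. Then
$$
\sigma(z)=b_0+b_1z+b_2h(z)+g(z),
$$
where $g$ is even, grows at most quadratically, and is orthogonal to all polynomials of degree at most three.

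We have $c_{1,q}=\mathbb E[\sigma_0(\xi)He_q(\xi)]$. Since $\sigma_0$ is not a polynomial, $\mathcal C$ contains $(1,q)$ for infinitely many $q$. Every $(p,q)\in\mathcal C$ has $p\ge1$ and $q$ even. Hence $N^\star$ is nonincreasing and $N^\star(d)=d^2$. The minimum in (1.2) is always attained at one of the finitely many coordinatewise minimal elements of $\mathcal C$, and Algorithm 1 uses such a minimizer.

For the lower bound, fix an even $M\ge\max\{4,2/\delta\}$ with $c_{1,M}\ne0$. Put $\chi=He_M/c_{1,M}$, so that $\mathbb E[\chi(\xi)g(\xi)]=1$.

**The dataset as a sum over neurons.** Let $V=\{*,0,1,\dots,N\}$. The vertex $0$ stands for the test input $x_0$, and the vertex $*$ accounts for the linear part of $\sigma$. Let $\zeta\in\mathbb R^V$ have independent coordinates, with $\zeta_*$ a uniform sign and the others standard Gaussian. We define two vectors of statistics, $\phi(\zeta)$ and $\psi(\zeta)$, and a parameter vector $\theta=(B,u,t)$, all with the same index set.

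| Index | Entry of $\phi$ | Entry of $\psi$ | Parameter |
|---|---|---|---|
| edge $\{\alpha,\beta\}\subset V$, $\alpha\ne\beta$ | $\zeta_\alpha\zeta_\beta$ | $\zeta_\alpha\zeta_\beta$ | $B_{\alpha\beta}$ |
| square at $\alpha\ne *$ | $h(\zeta_\alpha)$ | $h(\zeta_\alpha)$ | $u_\alpha$ |
| label at $\alpha\in[N]$ | $g(\zeta_\alpha)$ | $\chi(\zeta_\alpha)$ | $t_\alpha$ |

Both vectors are centered, $\mathbb E\,\psi\phi^\top=I$, and $\mathbb E\,\psi\psi^\top$ is diagonal with bounded entries. For independent copies $\zeta^1,\dots,\zeta^d$ of $\zeta$, put
$$
S=\sum_{i=1}^d\phi(\zeta^i),\qquad Y=\sum_{i=1}^d g(\zeta^i_0).
$$

**Claim 2.1.** *In the setting of Theorem 1.1, for every learner of degree at most $D$ there is a polynomial $P$ of degree at most $D$ with $\mathbb E\,L(\hat f)\ge d^{-2}\,\mathbb E(Y-P(S))^2$.*

*Proof.* Apply one orthogonal matrix to all of $x_0,\dots,x_N$ and keep all labels, including $f^\star(x_0)$. This preserves the joint law. By Jensen's inequality, averaging the learner over the orthogonal group does not increase its expected loss. By the first fundamental theorem of invariant theory, the averaged learner is a polynomial of degree at most $D$ in the training labels and the inner products $x_\alpha^\top x_\beta$.

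Take independent uniform signs $s_i$, and set $\zeta^i_*=s_i$ and $\zeta^i_\alpha=s_iw_i^\top x_\alpha$. These are independent copies of $\zeta$, and
$$
x_\alpha^\top x_\beta=\sum_i\zeta^i_\alpha\zeta^i_\beta,\qquad
d\,f^\star(x_\alpha)=\sum_i\big(b_0+b_1\zeta^i_*\zeta^i_\alpha+b_2h(\zeta^i_\alpha)+g(\zeta^i_\alpha)\big).
$$
So the inner products, the training labels and $d\,f^\star(x_0)-Y$ are all affine functions of $S$. ∎

**The response function.** For small $\theta$, let
$$
Z(\theta)=\mathbb E\,e^{\langle\theta,\phi\rangle},\qquad
\mathbb E_\theta F=\mathbb E[Fe^{\langle\theta,\phi\rangle}]/Z(\theta),\qquad
m(\theta)=\mathbb E_\theta\psi .
$$
The map $m$ is analytic near zero and $m(\theta)=\theta+O(|\theta|^2)$. Hence there is a unique analytic function $R$ near zero such that
$$
R(m(\theta))=\mathbb E_\theta\,g(\zeta_0). \tag{2.1}
$$
Write $R(\mu)=\sum_\Gamma R_\Gamma\,\mu^\Gamma$, and note that $R(0)=0$.

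A multi-index $\Gamma$ consists of a loopless multigraph $G$ on $V$, together with a number $r_\alpha$ of squares and a number $p_\alpha$ of labels at each vertex. Let $q_\alpha$ be the degree of $\alpha$ in $G$. We call $(q_\alpha,r_\alpha,p_\alpha)$ the *type* of $\alpha$. Thus $|\Gamma|=\sum_\alpha(q_\alpha/2+r_\alpha+p_\alpha)$.

**Notations.** We write $|G|$ for the number of edges of $G$ and $G!$ for the product of the factorials of its edge multiplicities. So $\Gamma!=G!\prod_\alpha r_\alpha!\,p_\alpha!$. Let $(n)_j=n(n-1)\cdots(n-j+1)$. For a matrix $A$, $\|A\|$ is the operator norm and $|A|$ is the matrix of absolute values of its entries. Constants $c,C,K$ depend only on $\sigma,\delta,\kappa$, and may change between occurrences.

## 3 Overview of the Lower Bound

Theorem 1.1 follows from three lemmas. The first replaces $Y$ by a U-statistic that no polynomial of degree $D$ in $S$ can tell apart from $Y$.

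**Lemma 3.1 (Certificate).** *If $D\le d/2$ and $P$ has degree at most $D$, then*
$$
\mathbb E(Y-P(S))^2\ \ge\ d\,\|g\|^2-d^2\sum_{1\le|\Gamma|\le D}(C/d)^{|\Gamma|}\,\Gamma!\,R_\Gamma^2 .
$$

The second lemma identifies coefficients that vanish. Integrating out one sample adds a term to the log-density of the others. The quadratic part of that term only reparametrizes the tilted family, and $R$ does not depend on the parametrization. What remains is governed by $\mathcal C$.

**Lemma 3.2 (Vanishing coefficients).** *Let $\omega\in[2,M]$ and $\Delta(\omega)=\min_{(p,q)\in\mathcal C}(q+\omega p)$. Suppose $R_\Gamma\ne0$. Then $q_0+2r_0\ge4$, and every $\alpha\in[N]$ either has type $(0,0,0)$ or satisfies*
$$
q_\alpha+2r_\alpha+\omega p_\alpha\ge\Delta(\omega).
$$

The third lemma bounds the other coefficients.

**Lemma 3.3 (Size of coefficients).** *For every $\Gamma$,*
$$
\Gamma!\,R_\Gamma^2\le C^{|\Gamma|}\,\frac1{G!}\prod_{\alpha\in V}q_\alpha!\,r_\alpha!\,p_\alpha!\,.
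$$

The factor $\prod_\alpha q_\alpha!/G!$ counts the pairings of half-edges that produce $G$. So after summing over graphs, the bound factors over vertices. At degree $D$, a half-edge contributes about $\sqrt{D/d}$ and a label about $1/d$. By Lemma 3.2, each sample then contributes a factor $1+O(D/N^\star(D))$. The $N$ samples together contribute $e^{O(cD)}$, which is harmless when $c$ is small.

## 4 Overview of the Algorithm

The variables $w_i^\top x$ are independent, so cumulants add over neurons. The joint cumulant of $p$ copies of the label and $q$ copies of the input is therefore a multiple of $T=\sum_ia_i^pw_i^{\otimes q}$. A constant number of samples gives an unbiased estimate of $T$ with variance $O(d^p)$ in every direction.

Let $\ell=q/2$. Let $\mathcal H$ be the space of symmetric $k$-tensors over $\mathbb R^d$, with orthogonal projector $\Pi_k$. View a symmetric $q$-tensor $A$ as a $d^\ell\times d^\ell$ matrix, and define its lift to $\mathcal H$ by
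$$
\mathcal K(A)=\Pi_k\,(A\otimes I^{\otimes(k-\ell)})\,\Pi_k .
$$
Lifting reduces the matrix variance from $d^pd^\ell$ to $d^p(d/k)^\ell$, while the logarithm of the dimension grows to $k\log d$. The product of the last two quantities is the sample size in Theorem 1.2.

**Lemma 4.1 (Stage 1).** *Let $\eta\in(0,1)$. From $N\ge C\eta^{-2}N^\star(D)\log d$ samples, one can compute in time $N d^{O(k)}$ a symmetric matrix $\hat{\mathcal K}$ such that $\|\hat{\mathcal K}-\mathcal K(T)\|\le\eta$ with probability at least $1-1/d$.*

**Lemma 4.2 (Stage 2).** *Let $\eta$ be below a small constant, and suppose $\|\hat{\mathcal K}-\mathcal K(T)\|\le\eta$. In time $\eta^{-C}d^{O(k)}$ one can find, with probability at least $1-1/d$, unit vectors $\hat w_i$ and numbers $\hat a_i$ such that, after relabeling and sign changes,*
$$
\|\hat w_i-w_i\|+|\hat a_i-a_i|\le C\eta\quad\text{for all } i\in[d].
$$

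Running times count arithmetic operations. The semidefinite programs we use have slack, so numerical solutions suffice.

## 5 Examples

**Standard activations.** If $c_{1,4}\ne0$, then $(1,4)$ minimizes (1.2) and $N^\star(D)=d^3/D$. For $\sigma(z)=|z|$ we have $c_{1,4}=-\sqrt{2/\pi}$ and $\|g\|^2=1-3/\pi$. In particular, the loss $O(1/d^{1+Q})$ of Li, Ma and Zhang is reached with $O(d^{3+Q}\log d/D)$ samples. ReLU has $\sigma_0(z)=|z|/2$. For softplus and GELU, $c_{1,4}=\mathbb E[\sigma''(\xi)(\xi^2-1)]<0$.

**A curve with a corner.** The polynomial $He_8$ has $c_{1,4}=c_{1,6}=0$ and $c_{1,8}\ne0$. It also has $c_{2,4}>0$, because $c_{2,4}/4!$ is the coefficient of $s^4$ in
$$
\operatorname{Var}He_8(\xi+s)=\sum_{i=1}^8\binom8i^2i!\,s^{16-2i}.
$$
Multiply $He_8$ by a wide, smooth, even cutoff. Then add small multiples of the cut-off $He_4$ and $He_6$ to restore $c_{1,4}=c_{1,6}=0$. If the cutoff is wide enough, $c_{1,8}$ and $c_{2,4}$ remain nonzero. The resulting Lipschitz activation has
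$$
N^\star(D)=\min\{d^4/D,\ d^5/D^3\}.
$$
For $D<\sqrt d$, it is best to correlate squared labels with fourth-order features. For $D>\sqrt d$, it is best to correlate the labels themselves with eighth-order features. So the first nonzero Hermite coefficient of $g$ does not determine the sample complexity.

## 6 Conclusions and Discussions

We have found a curve $N^\star(D)$ below which polynomials of degree $D$ learn essentially nothing beyond the quadratic part of an orthonormal two-layer network. A logarithmic factor above the curve, time $\exp(\tilde O(D))$ suffices to learn every neuron.

Theorem 1.1 concerns polynomials and equal output weights. It does not prove hardness for all algorithms, and well-spread weights may make the problem easier. We also do not show that Algorithm 1 can be implemented as a low-degree polynomial.

Two further questions remain. The first is whether gradient descent on a network of width $m$ can attain the curve with $D\approx\log m$. The second is the curve for activations such as $\tanh$, where the graphs in Appendix A.3 need not have even degrees.

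## A Proof of the Lower Bound

We first derive the theorem from the lemmas of Section 3, and then prove the lemmas.

*Proof of Theorem 1.1.* For $1\le j\le D$, let
$$
E_j=\sum_{|\Gamma|=j}(C/d)^j\,\Gamma!\,R_\Gamma^2,
$$
with $C$ from Lemma 3.1. By that lemma and Claim 2.1, it suffices to show that $\sum_{j\le D}E_j=O(d^{-2})$.

Fix $j$ and put $\tau=\sqrt{j/d}\le d^{-\delta/2}$. Define $\omega$ by $\tau^\omega=1/d$, so that $2\le\omega\le2/\delta\le M$. Let $\Delta=\Delta(\omega)$. Since $(1,M)\in\mathcal C$, we have $\Delta\le2M$. Moreover,
$$
\tau^\Delta=\max_{(p,q)\in\mathcal C}d^{-p}(j/d)^{q/2}=\frac{j}{N^\star(j)}\le\frac{j}{N^\star(D)}. \tag{A.1}
$$

Fix the types of all vertices, which also fixes $|G|\le j$. A multigraph $G$ with these degrees arises from exactly $\prod_\alpha q_\alpha!/G!$ pairings of the half-edges. There are at most $(2j)^{|G|}$ pairings in total. Lemma 3.3 therefore gives, for a large constant $K$,
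$$
E_j\le e^{-j}\sum_{\text{types}}\ \prod_{\alpha\in V}\mathrm{cost}(q_\alpha,r_\alpha,p_\alpha),\qquad
\mathrm{cost}(q,r,p)=K^{q+r+p}\,\tau^q\,\frac{r!\,p!}{d^{\,r+p}} .
$$
We let the sum range over all types allowed by Lemma 3.2 with $r_\alpha,p_\alpha\le j$. It then factors over the vertices.

Since $r,p\le j$, we have $\mathrm{cost}(q,r,p)\le(K\tau)^{q+2r+2p}$. For large $d$ we have $K\tau\le1/2$. So for every $n\in[0,2M]$, the types with $q+2r+2p\ge n$ have total cost at most $C\tau^n$. Thus the vertex $*$ contributes at most $C$, and the vertex $0$ at most $C\tau^4$.

Now let $\alpha\in[N]$. The zero type costs $1$, and the types with $q+2r+2p\ge\Delta$ cost at most $C\tau^\Delta$ in total. The remaining allowed types have $q,r,p\le2M$. By Lemma 3.2, each of them costs at most $C\tau^{q+2r+\omega p}\le C\tau^\Delta$. Using (A.1) and $N\le cN^\star(D)$ with $c$ small, we obtain
$$
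E_j\le Ce^{-j}\tau^4(1+C\tau^\Delta)^N\le C\,e^{-j/2}\,j^2/d^2 .
$$
Summing over $j$ proves the theorem. ∎

### A.1 The Certificate

*Proof of Lemma 3.1.* Write the degree-$j$ part of $R$ as $\langle \mathsf R_j,\mu^{\otimes j}\rangle$ with $\mathsf R_j$ symmetric. Then $j!\,\|\mathsf R_j\|_F^2=\sum_{|\Gamma|=j}\Gamma!R_\Gamma^2$. Define
$$
U=d\sum_{j=1}^D\frac1{(d)_j}\sum_{i_1,\dots,i_j\text{ distinct}}\big\langle \mathsf R_j,\ \psi(\zeta^{i_1})\otimes\cdots\otimes\psi(\zeta^{i_j})\big\rangle .
$$
Tilting by $e^{\langle\theta,S\rangle}$ keeps the $\zeta^i$ independent and gives each $\psi(\zeta^i)$ the mean $m(\theta)$. By (2.1),
$$
\mathbb E\big[(U-Y)e^{\langle\theta,S\rangle}\big]
=d\,Z(\theta)^d\Big(\sum_{j=1}^D\langle \mathsf R_j,m(\theta)^{\otimes j}\rangle-R(m(\theta))\Big)=O(|\theta|^{D+1}).
$$
Differentiating at zero shows that $U-Y$ is orthogonal to $P(S)$. Hence
$$
\mathbb E(Y-P(S))^2=\mathbb EY^2-2\,\mathbb E[UP(S)]+\mathbb EP(S)^2\ge\mathbb EY^2-\mathbb EU^2 .
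$$
We have $\mathbb EY^2=d\|g\|^2$. Since $\mathbb E\psi=0$, terms of $U$ with different index sets are orthogonal. Since $\mathbb E\,\psi\psi^\top\preceq CI$, it follows that
$$
\mathbb EU^2\le d^2\sum_{j=1}^D\frac{C^j\,j!\,\|\mathsf R_j\|_F^2}{(d)_j}.
$$
Finally, $(d)_j\ge(d/2)^j$. ∎

### A.2 Vanishing Coefficients

All identities in this subsection are identities of formal power series, with expectations taken coefficient by coefficient. Fix $\omega\in[2,M]$ and let $\Delta=\Delta(\omega)$.

**Claim A.1.** *Give the variables $s,u,t$ the weights $1,2,\omega$. In the series*
$$
\Psi(s,u,t)=\log\mathbb E\,e^{s\xi+uh(\xi)+tg(\xi)},
$$
*every monomial of weight less than $\Delta$ has degree $0$ or $2$ in $s$.*

*Proof.* We first prove this for $\Lambda=\log\mathbb E\,e^{s\xi+u\xi^2+t\sigma_0(\xi)}$, which is even in $s$. We use induction on the degree in $u$. For degree zero, the statement is the definition of $\Delta$.

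For the inductive step, use $\partial_u\Lambda=\partial_s^2\Lambda+(\partial_s\Lambda)^2$. Suppose $s^qu^{r+1}t^p$ occurs in $\Lambda$, with $q\ge4$. Then one of the following holds.

- The monomial $s^{q+2}u^rt^p$ occurs. It has the same weight.
- Two monomials occur whose product is $s^{q+2}u^rt^p$. One of them has degree at least four in $s$, and its weight is no larger.

In either case, the inductive hypothesis shows that the weight of $s^qu^{r+1}t^p$ is at least $\Delta$.

Up to terms free of $s$, we have $\Psi(s,u,t)=\Lambda(s,(u-b_2t)/\sqrt2,t)$. Since $\omega\ge2$, this substitution does not lower weights. ∎

*Proof of Lemma 3.2.* Fix a vertex $\alpha\ne*$. Give weight $1$ to the edge variables at $\alpha$, weight $2$ to its square variable, and weight $\omega$ to its label variable if it has one. Give all other variables weight zero. We use these weights for both $\theta$ and $\mu$. Let $I_n$ be the ideal of series whose monomials all have weight at least $n$.

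*Step 1: changing variables.* We claim that
$$
F\circ m\in I_n\quad\Longrightarrow\quad F\in I_n. \tag{A.2}
$$
Let $e$ be an index at $\alpha$. The statistic $\psi_e$ depends on $\zeta_\alpha$ through a Hermite polynomial $J$, of degree $1$, $2$ or $M$. This degree is at least the weight of $e$. In $\mathbb E[\psi_ee^{\langle\theta,\phi\rangle}]$, a monomial of type $(q,r,p)$ at $\alpha$ carries the factor
$$
\mathbb E[J(\xi)\,\xi^q\,h(\xi)^r\,g(\xi)^p].
$$
If $p=0$, this vanishes unless $q+2r\ge\deg J$. If $p\ge1$, the monomial has weight at least $\omega$. So every monomial of $m_e$ has weight at least that of $e$. Consequently, composition with $m$ maps $I_n$ into $I_n$.

Now suppose $F\circ m\in I_n$, and let $F_1$ collect the monomials of $F$ of weight below $n$. Then $F_1\circ m\in I_n$. The linear part of $m$ is the identity, so $F_1\circ m$ and $F_1$ have the same homogeneous part of lowest degree. This forces $F_1=0$ and proves (A.2).

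*Step 2: the test vertex.* Take $\alpha=0$, which has no label variable. Since $g$ is orthogonal to cubic polynomials, the same computation gives $\mathbb E_\theta g(\zeta_0)\in I_4$. By (2.1) and (A.2), $R\in I_4$.

*Step 3: a training vertex.* Take $\alpha\in[N]$ and let $X=\sum_{\beta\ne\alpha}B_{\alpha\beta}\zeta_\beta$. Integrating out $\zeta_\alpha$ replaces the factors of $e^{\langle\theta,\phi\rangle}$ that involve it by $\exp\Psi(X,u_\alpha,t_\alpha)$. By Claim A.1,
$$
\Psi(X,u_\alpha,t_\alpha)\equiv\Psi_0(u_\alpha,t_\alpha)+\Psi_2(u_\alpha,t_\alpha)\,X^2\pmod{I_\Delta}
$$
for some series $\Psi_0,\Psi_2$.

Since $\zeta_*^2=1$, the square $X^2$ is a linear combination of the constant $1$ and the edge and square statistics away from $\alpha$. Absorb the latter into the parameters. This gives a vector $\theta'$ of series without constant terms, whose entries at $\alpha$ are zero, such that
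$$
\mathbb E_\theta F\equiv\mathbb E_{\theta'}F\pmod{I_\Delta}
$$
for every statistic $F$ that does not involve $\zeta_\alpha$. Factors that do not depend on $\zeta$ cancel in the normalization.

Let $R'$ be $R$ with all variables at $\alpha$ set to zero. The entries of $m(\theta')$ at $\alpha$ vanish, and its other entries are congruent to those of $m(\theta)$. Therefore
$$
R(m(\theta))=\mathbb E_\theta g(\zeta_0)\equiv\mathbb E_{\theta'}g(\zeta_0)=R'(m(\theta'))\equiv R'(m(\theta))\pmod{I_\Delta}.
$$
By (A.2), $R-R'\in I_\Delta$, as required. ∎

### A.3 Size of the Coefficients

View $B$ as a symmetric matrix with zero diagonal. On the complex parameter space, we use the norm
$$
\|\theta\|_\circ=\max\big\{\,\|\,|B|\,\|,\ \|u\|_\infty,\ \|t\|_\infty\big\}.
$$
We use the same norm for $\mu$.

**Proposition A.2.** *There are constants $\varrho,C>0$, independent of $N$, such that on the complex ball $\|\theta\|_\circ<\varrho$ the function $Z$ is holomorphic and nonzero, $\|m(\theta)\|_\circ\le C$, and $|\mathbb E_\theta g(\zeta_0)|\le C$.*

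*Proof.* We have $\sum_e|\theta_e\phi_e(\zeta)|\le C\varrho(\|\zeta\|^2+|V|)$. For a small constant $\varrho$, all integrals below are therefore holomorphic, and all expansions converge absolutely.

*Step 1: expansion in graphs.* Let $\pi_\alpha$ be the law of $\zeta_\alpha$ multiplied by $e^{u_\alpha h+t_\alpha g}$ and normalized to mass one, with absent parameters set to zero. For small $\varrho$ the normalizing constant is within $1/2$ of $1$. Each $\pi_\alpha$ is an even complex measure. For $\alpha\ne*$, its density is at most $Ce^{-z^2/4}$ in absolute value. Hence, for all vertices,
$$
\Big|\int z^{2s}F(z)\,d\pi_\alpha\Big|\le C^{s+1}s!\qquad(s\ge0,\ F\in\{1,h,g,\chi\}), \tag{A.3}
$$
and the corresponding odd moments vanish.

For $U\subseteq V$, define
$$
Z_U=\sum_{G\text{ on }U}\mathrm{wt}(G),\qquad
\mathrm{wt}(G)=\frac{B^G}{G!}\prod_\alpha\int z^{q_\alpha}d\pi_\alpha .
$$
Expanding the edge terms of the exponential shows that $Z(\theta)$ is $Z_V$ times the product of the normalizing constants. The weight factors over connected components. It vanishes unless all degrees are even.

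*Step 2: comparison with walks.* For $\alpha\ne\beta$, let $\mathcal G_{\alpha\beta}$ be the set of connected multigraphs whose vertices of odd degree are exactly $\alpha$ and $\beta$. Let $\mathcal G_{\alpha\alpha}$ be the set of connected multigraphs that contain $\alpha$, have at least one edge, and have only even degrees. For such a graph, write $V(G)$ for its vertex set and $s_\gamma=\lceil q_\gamma/2\rceil$. We claim that for every $K>0$,
$$
\sum_{G\in\mathcal G_{\alpha\beta}}K^{|G|}\frac{|B|^G}{G!}\prod_{\gamma\in V(G)}s_\gamma!\ \le\ H_{\alpha\beta},
\qquad H=\sum_{n\ge1}(4K|B|)^n. \tag{A.4}
$$

We use the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951). It implies that a connected directed multigraph with distinguishable edges, in which each vertex $\gamma$ has in-degree and out-degree $s_\gamma$, has at least $\prod_\gamma(s_\gamma-1)!$ Euler circuits up to cyclic rotation.

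If $\alpha=\beta$, orient $G$ along one Euler circuit, and start every circuit at a fixed edge leaving $\alpha$. If $\alpha\ne\beta$, add an edge from $\beta$ to $\alpha$, orient the graph along an Euler circuit using that edge, and delete the added edge from every circuit. In both cases we obtain at least $\prod_\gamma(s_\gamma-1)!$ trails from $\alpha$ to $\beta$ that use each edge of $G$ once.

At most $G!$ of these trails have the same sequence of vertices. Also $\prod_\gamma s_\gamma\le\prod_\gamma2^{q_\gamma}=4^{|G|}$. So $\prod_\gamma s_\gamma!/G!$ is at most $4^{|G|}$ times the number of walks from $\alpha$ to $\beta$ with edge multiset $G$. Summing over $G$ proves (A.4).

Since $|V(G)|\le2|G|$, we can fix $K$ so that $K^{|G|}$ exceeds $2^{|V(G)|}\prod_{\gamma\in V(G)} C^{s_\gamma+1}$, with $C$ from (A.3). We then decrease $\varrho$ so that $\|H\|\le1/2$.

*Step 3: no zeros.* We show by induction on $|U|$ that $Z_U\ne0$ and $|Z_{U\setminus\{\alpha\}}|\le2|Z_U|$ for all $\alpha\in U$. We have $Z_\emptyset=1$. Separating the component of $\alpha$ gives
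$$
Z_U=Z_{U\setminus\{\alpha\}}+\sum_{G\in\mathcal G_{\alpha\alpha},\ V(G)\subseteq U}\mathrm{wt}(G)\,Z_{U\setminus V(G)} .
$$
By induction, $|Z_{U\setminus V(G)}|\le2^{|V(G)|}|Z_{U\setminus\{\alpha\}}|$. So (A.3) and (A.4) give
$$
|Z_U/Z_{U\setminus\{\alpha\}}-1|\le H_{\alpha\alpha}\le1/2,
$$
which completes the induction. In particular, $|Z_{V\setminus U}/Z_V|\le2^{|U|}$ for every $U$.

*Step 4: expectations.* Insert $F(\zeta_\alpha)$ with $F\in\{h,g,\chi\}$, and separate the component of $\alpha$ again. The same estimates give $|\mathbb E_\theta F(\zeta_\alpha)|\le2C+H_{\alpha\alpha}$.

Now insert $\zeta_\alpha\zeta_\beta$ with $\alpha\ne\beta$. A graph contributes only if its vertices of odd degree are exactly $\alpha$ and $\beta$. These then lie in one component, which belongs to $\mathcal G_{\alpha\beta}$. Hence $|\mathbb E_\theta\zeta_\alpha\zeta_\beta|\le H_{\alpha\beta}$. The operator norm is monotone on entrywise nonnegative matrices, so $\|m(\theta)\|_\circ\le C$. ∎

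*Proof of Lemma 3.3.* The derivative of $m$ at zero is the identity. By Proposition A.2 and Cauchy's estimate along complex lines, there is a constant $\varrho_1>0$ such that $\theta\mapsto\theta-m(\theta)$ is $\frac12$-Lipschitz on the ball $\|\theta\|_\circ\le\varrho_1$. For $\|\mu\|_\circ<\varrho_1/2$, the map $\theta\mapsto\mu+\theta-m(\theta)$ is a contraction of that ball. Its fixed point $m^{-1}(\mu)$ is a uniform limit of holomorphic iterates. So $R$ is holomorphic and bounded by $C$ on $\|\mu\|_\circ<\varrho_1/2$.

Fix $\Gamma\ne0$. On the vertices of positive degree, the symmetric matrix with entries $G_{\alpha\beta}/\sqrt{q_\alpha q_\beta}$ is similar to a stochastic matrix. Its norm is therefore at most one. Let $\varrho_2=\varrho_1/4$. Consider the polydisc with radius $\varrho_2G_{\alpha\beta}/\sqrt{q_\alpha q_\beta}$ for each edge of $G$, radius zero for the other edges, and radius $\varrho_2$ for squares and labels. It lies in the ball where $|R|\le C$. Cauchy's estimate gives
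$$
|R_\Gamma|\le C\varrho_2^{-|\Gamma|}\,\frac{\prod_\alpha q_\alpha^{q_\alpha/2}}{\prod_{\{\alpha,\beta\}}G_{\alpha\beta}^{G_{\alpha\beta}}}.
$$
Square this, use $n!\le n^n\le e^nn!$, and multiply by $\Gamma!=G!\prod_\alpha r_\alpha!\,p_\alpha!$. ∎

## B Proof of the Upper Bound

Let $F=d(f^\star-b_0)$, whose values on the samples are known. It is centered and $C\sqrt d$-Lipschitz. By Gaussian concentration, $\|F\|_{L^r}\le C_r\sqrt d$ for each fixed $r$.

*Proof of Theorem 1.2.* Apply Lemmas 4.1 and 4.2 with $\eta=c\sqrt\varepsilon$. It remains to describe Stage 3.

Write $F=F_{\le2}+\sum_ia_ig(w_i^\top x)$, where $F_{\le2}$ is quadratic. Estimate each of the $O(d^2)$ Hermite coefficients of $F_{\le2}$ by an empirical average. Each has variance at most $Cd/N$. The resulting estimate $\hat F_{\le2}$ has expected squared error at most $Cd^3/N$. Since $N^\star(D)\ge d^2$, Markov's inequality bounds this error by $\eta^2d$ with probability at least $0.999$.

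Since $g$ is even, the signs of the $w_i$ do not affect the remaining sum, and we choose them as in Lemma 4.2. Let $\tilde W$ be an orthogonal matrix nearest in Frobenius norm to the matrix with rows $\hat w_i$. Then $\|\tilde W-W\|_F\le C\eta\sqrt d$. We output
$$
\hat f(x)=b_0+\frac1d\Big(\hat F_{\le2}(x)+\sum_i\hat a_i\,g(\tilde w_i^\top x)\Big).
$$
The variables $g(\tilde w_i^\top x)$ are independent and centered. So replacing $\hat a_i$ by $a_i$ changes the last sum by at most $C\eta\sqrt d$ in $L^2$.

Let $\hat g_r$ be the orthonormal Hermite coefficients of $g$. For unit vectors $v,w$, we have $\mathbb E[g(v^\top x)g(w^\top x)]=\sum_r\hat g_r^2\langle v,w\rangle^r$. This is nonnegative because only even $r$ occur. Dropping the cross terms with $i\ne j$ therefore gives
$$
\Big\|\sum_ia_i\big(g(w_i^\top x)-g(\tilde w_i^\top x)\big)\Big\|_{L^2}^2
\le2\kappa^2\sum_{i,r}\hat g_r^2\big(1-\langle w_i,\tilde w_i\rangle^r\big)
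\le\kappa^2\,\|W-\tilde W\|_F^2\sum_rr\hat g_r^2 .
$$
Here $\sum_rr\hat g_r^2=\mathbb E\,g'(\xi)^2<\infty$. Thus $L(\hat f)\le C\eta^2/d\le\varepsilon/d$. ∎

### B.1 Stage 1: Estimating the Lifted Cumulant

We use the following case of Minsker (2018, Theorem 3.1). Let $X_1,\dots,X_n$ be independent copies of a symmetric $n'\times n'$ random matrix $X$ with $\|\mathbb EX^2\|\le v$. Let $\varphi(z)=\operatorname{sign}(z)\log(1+|z|+z^2/2)$ act on eigenvalues. Then
$$
\Pr\Big[\Big\|\frac{v}{n\eta}\sum_{j=1}^n\varphi\Big(\frac{\eta X_j}{v}\Big)-\mathbb EX\Big\|\ge\eta\Big]\le2n'\,e^{-n\eta^2/(2v)}. \tag{B.1}
$$

*Proof of Lemma 4.1.* Let $\Lambda_0(s,t)=\log\mathbb E\,e^{s\xi+t\sigma_0(\xi)}$. For $z\in\mathbb R^d$, independence of the $w_i^\top x$ gives
$$
\log\mathbb E\,e^{z^\top x-\|z\|^2/2+tF(x)}=\sum_i\Lambda_0(w_i^\top z+b_1a_it,\ a_it)-\|z\|^2/2-tdb_0 .
$$
Consider the part of degree $p$ in $t$ and degree $q$ in $z$. On the right it involves the cumulants $c_{p-j,q+j}$ for $0\le j\le p$. Those with $j\ge1$ vanish, since otherwise they would give a smaller value in (1.2). So this part equals $\frac{c_{p,q}}{p!\,q!}\langle T,z^{\otimes q}\rangle$.

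On the left, expand the exponential in the Hermite tensors $He_j(x)$, and then expand the logarithm. This expresses $T$ as a fixed linear combination of symmetrized tensor products of at most $p+q$ moments $\mathbb E[F(x)^{p_j}He_{q_j}(x)]$, where $\sum_jp_j=p$ and $\sum_jq_j=q$. In each product, replace the $j$-th moment by its integrand at the $j$-th of $p+q$ independent samples. We obtain a symmetric random tensor $\hat T$ with $\mathbb E\hat T=T$.

For any $q$-tensor $A$, each term of $\langle\hat T,A\rangle$ is a product of $p$ values of $F$ and a Gaussian polynomial of degree $q$ with $L^2$ norm at most $C\|A\|_F$. Hölder's inequality and Gaussian hypercontractivity give
$$
\mathbb E\langle\hat T,A\rangle^2\le Cd^p\|A\|_F^2 . \tag{B.2}
$$

Next we bound the variance of the lift. View $k$-tensors as $d^\ell\times d^{k-\ell}$ matrices. Let $(E_j)$ be an orthonormal basis of $\mathcal H$, and let $A\in\mathcal H$. Then $\langle E_j,\mathcal K(\hat T)A\rangle=\langle\hat T,E_jA^\top\rangle$. By (B.2),
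$$
\mathbb E\|\mathcal K(\hat T)A\|_F^2\le Cd^p\sum_j\|E_jA^\top\|_F^2\le Cd^p\,\Big\|\sum_jE_j^\top E_j\Big\|\,\|A\|_F^2 .
$$
The matrix $\sum_jE_j^\top E_j$ is the partial trace of $\Pi_k$ over its first $\ell$ factors. If $(1\,i)$ swaps factors $1$ and $i$, then
$$
\Pi_k=\frac1k\Big(I+\sum_{i=2}^k(1\,i)\Big)(I\otimes\Pi_{k-1}).
$$
So tracing out one factor gives $\frac{d+k-1}{k}\Pi_{k-1}$. Since $2\ell\le k\le d$, repeating this $\ell$ times yields
$$
\|\mathbb E\,\mathcal K(\hat T)^2\|\le Cd^p(d/k)^\ell .
$$

Apply (B.1) to $\lfloor N/(p+q)\rfloor$ independent copies of $\mathcal K(\hat T)$, with $n'\le d^k$. The lemma follows because $k\ge D$ implies $k\,d^p(d/k)^\ell\le N^\star(D)$. ∎

### B.2 Stage 2: Extracting the Neurons

Put $\lambda_i=a_i^p$, $\bar\kappa=\kappa^p$ and $P_i=w_iw_i^\top$. We first show how to turn a vector with constant overlap into an accurate estimate.

**Claim B.1.** *Fix $\gamma_0>0$, and let $\eta$ be small in terms of $\gamma_0$. Suppose $\|\hat{\mathcal K}-\mathcal K(T)\|\le\eta$. Given a unit vector $u$, one can compute in time $\eta^{-C}d^{O(k)}$ a list of pairs $(v,\hat\lambda)$, with $v$ a unit vector, such that:*

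1. *every pair is within $C_1\eta$ of some $(\pm w_j,\lambda_j)$;*
2. *every $i$ with $|\langle u,w_i\rangle|\ge\gamma_0$ occurs as such a $j$.*

*The constants depend only on $\gamma_0,\sigma,\kappa$.*

*Proof.* By semidefinite programming, find a symmetric tensor $\tilde T$ with $\|\mathcal K(\tilde T)-\hat{\mathcal K}\|\le2\eta$. Testing $\mathcal K(\tilde T-T)$ on $v^{\otimes k}$ gives $|\langle\tilde T-T,v^{\otimes q}\rangle|\le3\eta$ for every unit $v$. Let $A(v)$ be the matrix obtained by contracting $\tilde T$ with $q-2$ copies of $v$. By polarization,
$$
\Big\|A(v)-\sum_j\lambda_j\langle w_j,v\rangle^{q-2}P_j\Big\|\le C\eta . \tag{B.3}
$$

Let $\mu_0=\gamma_0^{q-2}/\bar\kappa$. Let $E$ be the span of the eigenvectors of $A(u)$ with eigenvalue at least $\mu_0/2$. The sum in (B.3) is positive semidefinite with trace at most $\bar\kappa$. So Weyl's inequality gives $\dim E\le4\bar\kappa/\mu_0$. If $|\langle u,w_i\rangle|\ge\gamma_0$, then $\|A(u)w_i-\mu w_i\|\le C\eta$ for some $\mu\ge\mu_0$. Hence $w_i$ is within $2C\eta/\mu_0$ of $E$.

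Enumerate an $\eta$-net of the unit sphere of $E$. For each net point $v$, set $\hat\lambda=v^\top A(v)v$, and keep the pair if
$$
\hat\lambda\ge1/(2\bar\kappa)\quad\text{and}\quad\|A(v)-\hat\lambda vv^\top\|\le C_2\eta .
$$
For a large constant $C_2$, (B.3) shows that the net point nearest to such a $w_i$ is kept.

Conversely, suppose $v$ is kept. Then the sum in (B.3) is within $O(\eta)$ of $\hat\lambda vv^\top$. It has a top eigenvector $w_j$, with eigenvalue at least $\hat\lambda-O(\eta)$. Projecting the eigenvalue equation orthogonally to $v$ shows that $w_j$ is within $O(\eta)$ of $\pm v$. By (B.3) again, $\hat\lambda=\lambda_j+O(\eta)$. ∎

*Proof of Lemma 4.2.* Set $\gamma=1/(4\bar\kappa^2)$, $\nu=\gamma/8$ and $t=\lceil\log_2d\rceil$. The constant in Algorithm 1 is chosen so that $k\ge2t/\gamma$. We use Claim B.1 with $\gamma_0=\sqrt\nu/2$, and put $\eta_1=C_1\eta$.

For a positive semidefinite operator $\rho$ on $\mathcal H$ with trace one, and an operator $A$ on $s\le k$ tensor factors, write $\langle A\rangle=\operatorname{tr}(\rho\,(A\otimes I^{\otimes(k-s)}))$.

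Suppose we have found vectors $\hat w_j$ within $\eta_1$ of $\pm w_j$ for $j\in J$, where $J\ne[d]$. We show how to find one more. By semidefinite programming, find $\rho$ such that
$$
\operatorname{tr}(\rho\hat{\mathcal K})\ge\frac3{4\bar\kappa},\qquad
\big\langle(\hat w_j\hat w_j^\top+\eta_1^2I)^{\otimes t}\big\rangle\le(3\eta_1^2)^t\quad\text{for all }j\in J .
$$
This is feasible, because $P_i^{\otimes k}$ is a solution for every $i\notin J$.

*Step 1: $\rho$ carries a new neuron.* The diagonal of $\rho$ in the basis $w_{i_1}\otimes\cdots\otimes w_{i_k}$ is an exchangeable probability law on $[d]^k$. Let $n_i$ be the number of occurrences of $i$ under this law. Then $\langle P_i^{\otimes s}\rangle=\mathbb E\,(n_i)_s/(k)_s$. Since $\ell\ge2$,
$$
\frac1{2\bar\kappa}\le\operatorname{tr}(\rho\,\mathcal K(T))=\sum_i\lambda_i\langle P_i^{\otimes\ell}\rangle\le\bar\kappa\,\mathbb E\max_i\frac{n_i}k .
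$$
So $\max_in_i\ge\gamma k$ with probability at least $\gamma$. As $t\le\gamma k/2$, we get $\sum_i\langle P_i^{\otimes t}\rangle\ge\gamma(\gamma/2)^t$. For large $d$, some index $i$ therefore satisfies
$$
\langle P_i^{\otimes t}\rangle\ge\nu^t. \tag{B.4}
$$
For $j\in J$, we have $P_j\preceq2(\hat w_j\hat w_j^\top+\eta_1^2I)$. Hence $\langle P_j^{\otimes t}\rangle\le(6\eta_1^2)^t<\nu^t$, and so $i\notin J$.

*Step 2: reweighting exposes it.* Let $Q=I+(2/\nu)P_i$ and $z_s=\langle Q^{\otimes s}\rangle\ge1$. We have $z_0=1$, and $z_t\ge2^t$ by (B.4). So $z_{s+1}\ge2z_s$ for some $s<t$. For this $s$,
$$
\langle Q^{\otimes s}\otimes P_i\rangle=\tfrac\nu2(z_{s+1}-z_s)\ge\tfrac\nu2z_s .
$$
Given $v_1,\dots,v_s\in\mathbb R^d$, define a positive semidefinite $d\times d$ matrix $\Sigma$ by
$$
u^\top\Sigma u=\langle v_1v_1^\top\otimes\cdots\otimes v_sv_s^\top\otimes uu^\top\rangle .
$$
Let $X=w_i^\top\Sigma w_i-\frac\nu4\operatorname{tr}\Sigma$. If the $v_j$ are independent with law $\mathcal N(\sqrt{2/\nu}\,w_i,I)$, then $\mathbb E\,v_jv_j^\top=Q$. Under that law, the mean of $X$ is at least $\nu z_s/4\ge\nu/4$.

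The algorithm draws the $v_j$ as standard Gaussians instead. Let $\mathcal R$ be the likelihood ratio of the shifted law to the standard one. Since $|X|\le\prod_j\|v_j\|^2$, we have $\mathbb E[X^2\mathcal R^2]\le(Cd^2)^s$. By Cauchy–Schwarz,
$$
\Pr[X>0]\ge\frac{(\nu/4)^2}{(Cd^2)^s}\ge d^{-C\log d}.
$$
When $X>0$, every orthonormal eigenbasis of $\Sigma$ contains a vector $u$ with $\langle u,w_i\rangle^2\ge\nu/4$.

We try every $s<t$ with $d^{O(\log d)}$ independent draws, and apply Claim B.1 to an eigenbasis of each $\Sigma$. With probability at least $1-d^{-2}$, this produces an estimate of a neuron outside $J$. It is recognized as new because it is far from all the previous $\pm\hat w_j$. After $d$ rounds all neurons have been found, and we set $\hat a_i=\hat\lambda_i^{1/p}$. Since $k\ge\log d$, the total running time is $\eta^{-C}d^{O(k)}$. ∎
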